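\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Biased-Belief Equilibrium in Monotone Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heller and Winter (2020) give necessary conditions and sufficient conditions
for a strategy profile to be the outcome of a biased-belief equilibrium. Their
results concern two-player interval games with positive externalities, strictly
monotone differences, and twice continuously differentiable payoffs that are
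concave in the player's own strategy. We give one short proof that covers
strategic complements, substitutes, and opposites. The supporting belief is
written down in two formulas, and each formula is checked by one inequality.
The proof also repairs a step of the original argument that fails when best
replies are not unique. When payoffs are strictly concave in the player's own
strategy, it shows that the necessary conditions are also sufficient.
\end{abstract}

\section{Introduction}

In a Nash equilibrium each player sees the opponent's behavior as it is. A
player who misreads this behavior, and is known to do so, may nevertheless be
better off, because the misreading commits him to reactions that the opponent
must take into account. \citet{HW}, henceforth HW, introduced biased-belief
equilibrium (BBE) to determine which misreadings can last, and which outcomes
they sustain.

In this paper we give a simpler proof of their main result, the
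characterization of BBE outcomes in monotone games. The difficult direction is
sufficiency. One has to find a belief distortion that is continuous, monotone,
and steep enough to deter every deviation, however small. We show that such a
distortion has a closed form.

\paragraph{Solution Concept}

Each player has a continuous, nondecreasing function that turns the opponent's
actual strategy into a perceived one, and he best-replies to what he perceives.
These functions are part of a BBE if, after either player replaces his function
with another, some plausible equilibrium of the resulting game leaves him no
better off. They are part of a strong BBE if this is true of every equilibrium
of the resulting game.

\paragraph{Main Results}

We work under HW's assumptions. Strategies are investments in compact
intervals. Each payoff is twice continuously differentiable, concave in the
player's own investment, and strictly increasing in the opponent's. Each
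marginal payoff is strictly monotone in the opponent's investment.

Proposition~\ref{prop:main} shows that every BBE outcome has three properties:
(I)~it is undominated; (II)~each player earns at least his undominated minmax
payoff; and (III)~each player weakly overinvests if the opponent's marginal
payoff rises with his investment, and weakly underinvests if it falls.
Conversely, a profile that satisfies (I) and (III) is a BBE outcome if each
player earns strictly more than his biased-belief minmax payoff. It is a strong
BBE outcome if, in addition, each payoff is strictly concave in the player's
own investment. This contains Propositions 4, 5, and 6 of HW.\footnote{References
to HW follow the numbering of arXiv:2006.15306, which includes the online
appendices.} Their Corollaries 2--6, on the comparison with Nash equilibrium
and on wishful thinking and pessimism, follow in a few lines.

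\paragraph{Idea of the Proof}

Suppose that a deviator lowers his investment by $d$. His direct gain is at
most $Ld$, where $L$ is a Lipschitz constant. We first choose a \emph{cap} on
the opponent's investment that takes this gain away. The cap lies some distance
$d'$ below her equilibrium investment, and moving down to it raises her marginal
payoff by at most $Ld'$. We then choose her \emph{belief} so that it lowers her
marginal payoff by $Ld'$, which makes her willing to respect the cap. Both
choices are truncated at the minmax punishment, and each amounts to inverting a
strictly increasing function of one variable.

\paragraph{Additional Results}

When each payoff is strictly concave in the player's own investment, the same
construction shows that (I)--(III) describe the set of BBE outcomes exactly,
boundary included, and that all these outcomes are strong
(Proposition~\ref{prop:exact}).

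\paragraph{Structure}

Section~\ref{sec:lit} compares the proof with earlier work.
Sections~\ref{sec:model} and~\ref{sec:monotone} recall the definitions.
Section~\ref{sec:main} contains the proof, its corollaries, and an example.
Section~\ref{sec:additional} treats strictly concave payoffs, and
Section~\ref{sec:conclusion} concludes.

\section{Related Literature and Contributions}\label{sec:lit}

The only earlier proof that we know of is HW's own (their Appendices F.1--F.8).
We keep the two deviations that they use to prove necessity. We also keep the
shape of their supporting belief, which is flat on one side of the equilibrium
strategy and steep on the other. Our contribution is the way in which this
belief is obtained and verified.

HW attach to each deviation the set of perceptions that would deter it, and
take the supremum of this set. They then need three analytic facts, each of
which they justify only briefly: the supremum is continuous in the deviation,
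it has the right one-sided limit at the equilibrium strategy, and a continuous
monotone function with that limit fits beneath it. The construction is repeated
for each class of games, and four further lemmas serve the corollaries. Our
proof has no deterring sets, no threshold function, and no limit or
interpolation argument. Continuity and monotonicity can be read off the
formulas, and a change of sign covers all three classes.

We add one step, an application of Kakutani's theorem, which the model already
needs for biased games to have equilibria. The step matters only when best
replies are not unique. In that case HW's proof relies on a claim about
\emph{all} plausible equilibria that can fail (Example~\ref{ex:ties}), although
their proposition is correct.

Retaliation in proportion to the size of a deviation is an old idea. It appears
in the cartel rule of \citet{Osborne}, and \citet{FS} study continuous reaction
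functions in repeated games. Closest to our cap is the proof of HW's folk
theorem (their Proposition~9), in which the punishment grows at a rate set by a
Lipschitz constant. That proof inverts the best-reply function, assumes strict
concavity in the player's own strategy and convexity in the opponent's, and
yields non-monotone beliefs. We invert the \emph{marginal payoff at the
equilibrium strategy} instead. This function is strictly monotone by the very
definition of a monotone game, so neither curvature assumption is needed.

\citet{GH} characterize the outcomes of two-player finite games in which
players commit directly to reaction functions; there the reactions need not be
continuous or arise from beliefs. The monotonicity of best replies that we use
goes back to \citet{Topkis}, and reversing the order of one player's strategies
is a standard device (see, e.g., \citealp{MR}).

\section{Model}\label{sec:model}

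The model and the solution concepts are those of HW.

\subsection{Underlying Game}

There are two players, $i$ (he) and $j$ (she). Player $i$ chooses $s_i$ from a
compact interval $S_i\subset\mathbb R$ and earns $\pi_i(s_i,s_j)$. The function
$\pi_i$ is twice continuously differentiable and weakly concave in $s_i$. Let
$BR_i(s_j)$ be the set of his best replies to $s_j$. It is a nonempty compact
interval, and the correspondence $BR_i$ has a closed graph.

We use the theorem of \citet{Kakutani}: a correspondence from a nonempty
compact convex subset of $\mathbb R^n$ to itself has a fixed point if its graph
is closed and its values are nonempty and convex.

\subsection{Biased Beliefs and Biased Games}

A \emph{biased belief} of player $i$ is a continuous function
$\psi_i:S_j\to S_j$. It is \emph{monotone} if it is nondecreasing. A profile
$(s_i,s_j)$ is an \emph{equilibrium of the biased game} $G_{(\psi_i,\psi_j)}$ if
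\[
s_i\in BR_i(\psi_i(s_j))\qquad\text{and}\qquad s_j\in BR_j(\psi_j(s_i)).
\]
By Kakutani's theorem, $G$ and all its biased games have equilibria.

\subsection{BBE and Strong BBE}

Let $s^*$ be an equilibrium of $G_{\psi^*}$, and let player $i$ deviate to a
biased belief $\psi_i'$, which need not be monotone. Plausibility excludes a
needless change in the behavior of an opponent who notices nothing. Formally:

\begin{defn}
An equilibrium $(s_i,s_j)$ of $G_{(\psi_i',\psi_j^*)}$ is \emph{implausible} if
$\psi_j^*(s_i)=\psi_j^*(s_i^*)$, $s_j\ne s_j^*$, and $(s_i,s_j^*)$ is also an
equilibrium of that game. Otherwise it is \emph{plausible}.
\end{defn}

\begin{defn}
Let $\psi_1^*,\psi_2^*$ be monotone, and let $s^*$ be an equilibrium of
$G_{\psi^*}$. The pair $(\psi^*,s^*)$ is a \emph{BBE} if, for each player $i$
and each biased belief $\psi_i'$, some plausible equilibrium of
$G_{(\psi_i',\psi_j^*)}$ gives player $i$ a payoff $\pi_i$ of at most
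$\pi_i(s^*)$. It is a \emph{strong BBE} if every equilibrium of each such game
does so. We call $s^*$ a \emph{(strong) BBE outcome}.
\end{defn}

If $(s_i,s_j)$ is implausible, then $(s_i,s_j^*)$ is a plausible equilibrium.
Thus plausible equilibria always exist, and a strong BBE is a BBE.

\section{Monotone Games}\label{sec:monotone}

\subsection{Complements, Substitutes, and Opposites}

The game $G$ is \emph{monotone} if, for each player $i$, the payoff $\pi_i$ is
strictly increasing in $s_j$ (\emph{positive externalities}), and the marginal
payoff $\partial\pi_i/\partial s_i$ is either strictly increasing in $s_j$
throughout or strictly decreasing in $s_j$ throughout. We set $\sigma_i=1$ in
the first case and $\sigma_i=-1$ in the second. The game has \emph{strategic
complements} if $\sigma_1=\sigma_2=1$, \emph{strategic substitutes} if
$\sigma_1=\sigma_2=-1$, and \emph{strategic opposites} if
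$\sigma_1\ne\sigma_2$.

Best replies are ordered. For $t,t'\in S_i$,
\begin{equation}\label{eq:order}
\sigma_jt<\sigma_jt'\quad\Longrightarrow\quad\max BR_j(t)\le\min BR_j(t').
\end{equation}
Indeed, if $y\in BR_j(t)$ and $y'<y$, then integrating the marginal payoff over
$[y',y]$ gives $\pi_j(y,t')-\pi_j(y',t')>\pi_j(y,t)-\pi_j(y',t)\ge0$, so
$y'\notin BR_j(t')$.

\subsection{Additional Definitions}

A strategy is \emph{undominated} if it is a best reply to some strategy of the
opponent, and a profile is undominated if both its strategies are. Let $S_j^U$
be the compact set of undominated strategies of player $j$. The
\emph{undominated minmax payoff} and the \emph{biased-belief minmax payoff} of
player $i$ are, respectively,
\[
M_i^U=\min_{s_j\in S_j^U}\ \max_{s_i\in S_i}\pi_i(s_i,s_j),\qquad
\tilde M_i=\inf_{p\in S_i}\ \max_{s_i\in S_i,\ s_j\in BR_j(p)}\pi_i(s_i,s_j).
\]
HW's formula for the second quantity, $\tilde M_i^U$, restricts $p$ to $S_i^U$.
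Hence $\tilde M_i\le\tilde M_i^U$, and hypothesis (II$'$) below is implied by
theirs.

\section{Main Results}\label{sec:main}

\subsection{Characterization of BBE Outcomes}

Apart from being undominated and paying enough, a BBE outcome has one
requirement to meet: each player's strategy may depart from his best reply only
in the direction that encourages the opponent to invest. Formally:

\begin{prop}\label{prop:main}
Let $G$ be a monotone game.
\begin{enumerate}
\item If $s^*$ is a BBE outcome, then \textup{(I)} $s^*$ is undominated and, for
each player $i$, \textup{(II)} $\pi_i(s^*)\ge M_i^U$ and
\[
\textup{(III)}\qquad
s_i^*\ge\min BR_i(s_j^*)\ \text{ if }\sigma_j=1,\qquad
s_i^*\le\max BR_i(s_j^*)\ \text{ if }\sigma_j=-1.
\]
\item If $s^*$ is undominated and, for each player $i$, satisfies
\textup{(II$'$)} $\pi_i(s^*)>\tilde M_i$ and \textup{(III)}, then $s^*$ is a BBE
outcome. If, in addition, each $\pi_i$ is strictly concave in $s_i$, then $s^*$
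is a strong BBE outcome.
\end{enumerate}
\end{prop}

The cases $(\sigma_1,\sigma_2)=(1,1)$, $(-1,-1)$, and $(1,-1)$ give
Propositions 4, 5, and 6 of HW.

\begin{proof}
Whether player $i$ can gain by deviating depends only on $s^*$ and on the
opponent's belief $\psi=\psi_j^*$, so we treat one player $i$ at a time. Write
$x$ for his strategy, $t$ for her perception of it, and $y$ for her strategy.
Set
\[
(x^*,y^*)=(s_i^*,s_j^*),\qquad u=\pi_i,\qquad u^*=u(x^*,y^*),\qquad
v(y,t)=\frac{\partial\pi_j}{\partial y}(y,t).
\]
Besides smoothness, we use only that $u$ is concave in $x$ and strictly
increasing in $y$, and that $v$ is nonincreasing in $y$ and strictly monotone in
$t$. Relabeling $x$ and $t$ as $-x$ and $-t$ preserves these properties, the
minmax payoffs, and the monotonicity of beliefs. It reverses $\sigma_j$ and
exchanges the two forms of (III). We may therefore assume that $\sigma_j=1$.

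\medskip\noindent\textbf{Part 1.}
Each $s_i^*$ is a best reply to a perceived strategy, which is (I). If player
$i$ deviates to the identity function, then in every equilibrium he best-replies
to an undominated strategy and earns at least $M_i^U$. This gives (II).

Suppose that $x^*<\min BR_i(y^*)$. Let him deviate to the constant belief $y^*$,
and let $(x,y)$ be any plausible equilibrium. Then $x\in BR_i(y^*)$, so $x>x^*$
and $\psi(x)\ge\psi(x^*)$. If $\psi(x)>\psi(x^*)$, then $y\ge y^*$ by
\eqref{eq:order}. If $\psi(x)=\psi(x^*)$, then $(x,y^*)$ is an equilibrium, and
plausibility forces $y=y^*$. In both cases $u(x,y)\ge u(x,y^*)>u^*$, which is
impossible in a BBE. This gives (III).

\medskip\noindent\textbf{Part 2.}
By (II$'$) there is $p\in S_i$ such that $u(x,y)<u^*$ for all $x\in S_i$ and
$y\in BR_j(p)$. Taking $x=x^*$ shows that every such $y$ is below $y^*$. Thus
\begin{equation}\label{eq:punish}
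y_0:=\max BR_j(p)<y^*\qquad\text{and}\qquad u(x,y_0)\le u^*\ \text{ for all }x.
\end{equation}
The functions
\[
f(y)=u(x^*,y)\qquad\text{and}\qquad g(t)=v(y^*,t)
\]
are continuous and strictly increasing. We have $g(p)<0$, since otherwise some
best reply to $p$ would be at least $y^*$. By (I), $y^*$ is a best reply to some
$t$, and $g(t)\ge0$ there because $y^*>\min S_j$. So the range of $g$ contains
$[g(p),0]$.

Let $L>0$ bound $|\partial u/\partial x|$ and $|\partial v/\partial y|$, and
write $z^+=\max\{z,0\}$. Define the \emph{cap} $r:S_i\to[y_0,y^*]$ and the
\emph{belief} $\psi:S_i\to S_i$ by
\begin{align}
r(x)&=f^{-1}\Big(\max\big\{f(y_0),\ u^*-L\,(x^*-x)^+\big\}\Big),\label{eq:cap}\\
\psi(x)&=g^{-1}\Big(\max\big\{g(p),\ -L\,(y^*-r(x))\big\}\Big).\label{eq:belief}
\end{align}
Both are continuous and nondecreasing. Since $r(x^*)=y^*$, we have
$g(\psi(x^*))=0$, and hence $y^*\in BR_j(\psi(x^*))$. Call a profile $(x,y)$
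\emph{capped} if $y\le r(x)$.

\smallskip\noindent\emph{Step 1: A capped profile gives player $i$ at most $u^*$.}
It suffices to consider $y=r(x)$. If $x\ge x^*$, then $r(x)=y^*$, and
$u(x,y^*)\le u^*$ by (III) and concavity. If $r(x)=y_0$, apply
\eqref{eq:punish}. In the remaining case, \eqref{eq:cap} gives
\[
u(x,r(x))\le f(r(x))+L\,(x^*-x)=u^*.
\]

\noindent\emph{Step 2: For each $x$, some best reply to $\psi(x)$ is at most
$r(x)$.}
If $\psi(x)=p$, take $y_0$. Otherwise, \eqref{eq:belief} gives
\[
v(r(x),\psi(x))\le g(\psi(x))+L\,(y^*-r(x))=0,
\]
so by concavity player $j$ perceives no gain from investing more than $r(x)$.

\smallskip\noindent\emph{Step 3: After any deviation $\psi_i'$, some plausible
equilibrium is capped.}
The correspondence
\[
(x,y)\ \longmapsto\ BR_i(\psi_i'(y))\times\{y'\in BR_j(\psi(x)):y'\le r(x)\}
\]
has a closed graph and convex values, and its values are nonempty by Step~2. By
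Kakutani's theorem it has a fixed point $(x,y)$, which is a capped equilibrium.
If $(x,y)$ is implausible, then $(x,y^*)$ is a plausible equilibrium and
$g(\psi(x))=g(\psi(x^*))=0$. As $g(p)<0$, \eqref{eq:belief} then gives
$r(x)=y^*$, so $(x,y^*)$ is capped too.

\smallskip
By Steps 1 and 3, the beliefs \eqref{eq:belief}, constructed for $i=1,2$, support
$s^*$ as a BBE outcome. Under strict concavity best replies are unique, so by
Step~2 \emph{every} equilibrium after a deviation is capped, and the BBE is
strong.
\end{proof}

\subsection{Nash Equilibria, Wishful Thinking, and Pessimism}

Condition (III) excludes outcomes below the lowest Nash equilibrium under
strategic complements, and outcomes in which both players exceed a Nash
equilibrium under strategic substitutes (HW, Corollaries 2 and 4). Formally:

\begin{cor}
Let $s^*$ be a BBE outcome of a monotone game $G$.
\begin{enumerate}
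\item With strategic complements, some Nash equilibrium $s^e$ of $G$ satisfies
$s_i^e\le s_i^*$ for both players.
\item With strategic substitutes, every Nash equilibrium $s^e$ of $G$ satisfies
$s_i^e\ge s_i^*$ for at least one player.
\end{enumerate}
\end{cor}

\begin{proof}
(1) As in HW's Lemma~1, consider the box of profiles below $s^*$. If
$s_j\le s_j^*$, then $\min BR_i(s_j)\le\min BR_i(s_j^*)\le s_i^*$ by
\eqref{eq:order} and (III). So the best-reply correspondence, intersected with
the box, has nonempty values, and Kakutani's theorem gives a Nash equilibrium of
$G$ in the box.

(2) If $s_2^e<s_2^*$, then (III) and \eqref{eq:order} give
$s_1^*\le\max BR_1(s_2^*)\le\min BR_1(s_2^e)\le s_1^e$.
\end{proof}

A player whose strategy is interior weakly overestimates the opponent's
investment under complements or substitutes (\emph{wishful thinking}), and weakly
underestimates it under opposites (\emph{pessimism}). These are HW's
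Corollaries 3, 5, and 6. Formally:

\begin{cor}
Let $(\psi^*,s^*)$ be a BBE of a monotone game, and let $s_i^*$ be interior to
$S_i$. Then $\psi_i^*(s_j^*)\ge s_j^*$ if $\sigma_1=\sigma_2$, and
$\psi_i^*(s_j^*)\le s_j^*$ if $\sigma_1\ne\sigma_2$.
\end{cor}

\begin{proof}
Let $h(s_j)=\frac{\partial\pi_i}{\partial s_i}(s_i^*,s_j)$. Since $s_i^*$ is
interior, its optimality gives $h(\psi_i^*(s_j^*))=0$, while (III) and concavity
give $\sigma_jh(s_j^*)\le0$. Hence
$\sigma_j\big[h(\psi_i^*(s_j^*))-h(s_j^*)\big]\ge0$. The bracket has the sign of
$\sigma_i\,(\psi_i^*(s_j^*)-s_j^*)$.
\end{proof}

\subsection{An Example with Multiple Best Replies}

The following example illustrates the formulas and explains why Step~3 has to
select an equilibrium.

\begin{example}[\emph{A stag hunt}]\label{ex:ties}
Let $S_1=S_2=[0,1]$ and $\pi_i(s_i,s_j)=s_i(s_j-\frac12)+s_j$. This is a monotone
game with strategic complements. The best reply to $t$ is $0$ for $t<\frac12$ and
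$1$ for $t>\frac12$, and every strategy is a best reply to $\frac12$. The profile
$s^*=(\frac14,\frac14)$ is undominated, satisfies (III), and pays
$\frac3{16}>0=\tilde M_i=\tilde M_i^U$. With $p=y_0=0$ and $L=\frac12$, formulas
\eqref{eq:cap} and \eqref{eq:belief} become
\[
r(x)=\tfrac14-\tfrac25\left(\tfrac14-x\right)^+,\qquad
\psi(x)=\tfrac12-\tfrac15\left(\tfrac14-x\right)^+.
\]
Let player $i$ deviate to the identity function. Then $(0,0)$ is a capped,
plausible equilibrium, and it pays him $0$.

However, $(1,1)$ is an equilibrium as well, and it pays him $\frac32$. It is
plausible because $(1,\frac14)$ is not an equilibrium. The same holds for every
monotone belief that supports $s^*$, since such a belief must satisfy
$\psi(1)\ge\psi(\frac14)=\frac12$. This contradicts the claim in HW's
Appendix~F.1 that every plausible equilibrium with $s_i\ge s_i^*$ has
$s_j=s_j^*$. It also shows that $s^*$ is not a strong BBE outcome, so strict
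concavity cannot be dropped from the last sentence of
Proposition~\ref{prop:main}.
\end{example}

\section{Additional Results}\label{sec:additional}

The two parts of Proposition~\ref{prop:main}, like those of HW's propositions,
have different payoff conditions. Under strict concavity the difference can be
removed, because the construction uses (II$'$) only through \eqref{eq:punish}.
Formally:

\begin{prop}\label{prop:exact}
Let $G$ be a monotone game in which each $\pi_i$ is strictly concave in $s_i$.
The following are equivalent:
\begin{enumerate}
\item $s^*$ is a strong BBE outcome.
\item $s^*$ is a BBE outcome.
\item $s^*$ satisfies \textup{(I)} and, for each player, \textup{(II)} and
\textup{(III)}.
\end{enumerate}
\end{prop}

\begin{proof}
It remains to show that 3 implies 1. Fix a player $i$, and use the notation and
normalization of the proof of Proposition~\ref{prop:main}. Let $y_0\in S_j^U$
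attain the minimum that defines $M_i^U$, and choose $p$ with $BR_j(p)=\{y_0\}$.
By (II), $u(x,y_0)\le u^*$ for all $x$.

If $y_0<y^*$, then \eqref{eq:punish} holds, and Steps 1 and 2 show that the belief
\eqref{eq:belief} holds a deviator to at most $u^*$ in every equilibrium. If
$y_0\ge y^*$, then $u(x,y^*)\le u(x,y_0)\le u^*$ for all $x$. In this case give
player $j$ a constant belief to which $y^*$ is the best reply; one exists by (I).
She then plays $y^*$ after every deviation, and player $i$ cannot gain.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

HW's sufficiency results for monotone games rest on two strictly monotone
functions of one variable. The first is the deviator's payoff as a function of
the opponent's investment, and inverting it gives the size of the punishment.
The second is the opponent's marginal payoff as a function of her perception,
and inverting it gives the belief that carries the punishment out.

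For payoffs that are only weakly concave we have not settled the profiles that
satisfy (I)--(III) but violate (II$'$). HW's results leave these profiles open
as well.

\end{document}
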